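# Optimal evidence-free bounds on the effect of observed model error in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the model that generates the data of a Bayesian inverse problem is replaced by an approximate model, the posterior changes. Cvetković, Lie, Bansal and Veroy bounded both Kullback–Leibler divergences between the two posteriors by the root mean square of the observed model error, multiplied by a data-dependent constant whose expectation is infinite. For data drawn from the prior predictive law of the best model, we bound both divergences using only the law of the size of the observed model error. The evidence, the misfits and the dimensions do not appear. Our bound on the expected divergences is optimal for every such law, up to a constant factor and an arbitrarily small change of the noise level. It follows that a moment of the observed model error controls the expected divergences if and only if it is at least half-exponential. In particular, no polynomial moment does. Under a second moment assumption alone, we determine the worst-case tail of the divergences up to a constant factor, and its exact asymptotics. We extend the upper bounds to three posteriors that account for model error, and discuss the consequences for choosing observation operators.

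## 1 Introduction

Many inverse problems ask for a parameter that determines a state, of which only noisy measurements are available. Given the best parameter-to-state map or 'model' $\mathcal M^\dagger$ and a linear observation operator $\mathcal O$ with values in $\mathbb R^n$, the data are a realisation of
$$Y=\mathcal O\mathcal M^\dagger(\theta)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma_\varepsilon).\tag{1.1}$$
A prior $\mu_\theta$ and the misfit $\Phi^{y,\dagger}:=\frac12|y-\mathcal O\mathcal M^\dagger|^2_{\Sigma_\varepsilon^{-1}}$ define the best posterior $\mu^{y,\dagger}_\theta\propto\exp(-\Phi^{y,\dagger})\mu_\theta$. Its normalising constant is called the evidence. Using an approximate model $\mathcal M$ instead of $\mathcal M^\dagger$ gives a misfit $\Phi^{y,\mathrm A}$ and an approximate posterior $\mu^{y,\mathrm A}_\theta$.

The model error is $\delta^\dagger:=\mathcal M^\dagger-\mathcal M$. We measure its observed part by
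$$X:=\tfrac12|\mathcal O\delta^\dagger|^2_{\Sigma_\varepsilon^{-1}},\qquad \eta:=\int X\,\mathrm d\mu_\theta,$$
and its effect on inference by
$$D^\dagger(y):=d_{\rm KL}(\mu_\theta^{y,\dagger}\Vert\mu_\theta^{y,\mathrm A}),\qquad D^{\mathrm A}(y):=d_{\rm KL}(\mu_\theta^{y,\mathrm A}\Vert\mu_\theta^{y,\dagger}),\qquad D:=D^\dagger+D^{\mathrm A}.$$
The main estimate of Cvetković, Lie, Bansal and Veroy [5, Proposition 2.3] is
$$\max\{D^\dagger(y),D^{\mathrm A}(y)\}\le C(y)\sqrt{2\eta},\tag{1.2}$$
where, with norms taken in $L^1_{\mu_\theta}$,
$$C(y)=\sqrt2\exp\big(2\Vert\Phi^{y,\dagger}\Vert+2\Vert\Phi^{y,\mathrm A}\Vert\big)\big(\Vert\Phi^{y,\dagger}\Vert^{1/2}+\Vert\Phi^{y,\mathrm A}\Vert^{1/2}\big).$$
It suggests choosing $\mathcal O$ so that $\eta$ is small.

If $\eta$ cannot be made zero, then the size of $C(y)$ matters. By Jensen's inequality, $2\Vert\Phi^{y,\dagger}\Vert\ge|y-\int\mathcal O\mathcal M^\dagger\mathrm d\mu_\theta|^2_{\Sigma_\varepsilon^{-1}}$. Hence $C(Y)$ is typically at least exponentially large in $n$, and $\mathbb E\,C(Y)=\infty$ for every problem.

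For one of the two divergences there is a known remedy. If $\theta$ in (1.1) is drawn from the prior, then the chain rule gives
$$\mathbb E\,D^\dagger(Y)\le\eta;\tag{1.3}$$
see [3]. The same argument controls $D^{\mathrm A}$ only for data simulated from the approximate model, and these are not the data that one observes. Yet $D^{\mathrm A}$ is the divergence that becomes large when the approximate posterior gives weight to parameters that the best posterior excludes. We therefore ask what the observed model error alone says about both divergences in (1.2).

**Contributions.** We answer this question for $\theta\sim\mu_\theta$, with no regularity assumptions on the prior or the models.

First, we define an explicit functional $W$ of the law of $X$ and prove that $\mathbb E\,D(Y)\le4W(X)$. The constant $4$ cannot be lowered. For every law of $X$ and every $\gamma\in(0,1)$, the worst case of $\mathbb E\,D^{\mathrm A}(Y)$ is at least $(1-\gamma)^2W(\gamma^2X)/800$. See Theorem 2.3.

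Second, within a broad class of functions $S$, we show that a universal bound $\mathbb E\,D(Y)\le C\,\mathbb E\,S(X)$ holds if and only if $S(BS(x))\ge e^x$ for some $B$ and all $x\ge1$. See Theorem 2.5. Thus (1.3) has no analogue for $D^{\mathrm A}$, even with higher polynomial moments on the right-hand side.

Third, assuming only $\eta<\infty$, which is weaker than the hypotheses of (1.2), we prove
$$\mathbb P(D(Y)>t)\le\frac{2\eta}{\log(1+t)}.$$
This is optimal up to an absolute constant whenever it is nontrivial, and the worst-case tail is asymptotic to $\eta/\log t$. See Theorem 2.6. A bound of the same form holds uniformly in time when observation operators are chosen adaptively.

These results are probabilistic in the data. They improve on (1.2) in expectation and for typical data, and make no assertion about a prescribed atypical $y$.

### 1.1 Overview of related work

The estimate (1.2) rests on the stability theory of [13], which extends that of [14]. For fixed data, $D^{\mathrm A}$ was bounded by the $L^2$ error of a surrogate model in [11], and quadratic rates were obtained in [1, 16]. The constants in these bounds depend on the problem. The upper and lower bounds in [4] show that, for fixed data, sensitivity in general grows as the evidence decreases. Posterior-weighted norms of the model error were used in [7] to bound the Hellinger distance.

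The closest evidence-free result that we know is (1.3), which appears in [3] and is applied in [17]. The work [12] minimises $\mathbb E\,D^\dagger(Y)$ over Gaussian corrections of the likelihood. It also shows, for Lipschitz models and sub-Gaussian priors, that the data-averaged approximate posterior has finite moments. The same averaged posterior enters Lemma 2.2 below. We are not aware of earlier bounds on $D^{\mathrm A}(Y)$ that use only the law of $X$, or of matching lower bounds.

Our tools are classical. Deducing bounds on expectations from the entropy inequality is the transportation method of [2, Chapter 4]. Maximal correlation functionals of the type (2.4) occur in the theory of risk measures [10]. Solutions of $S\circ S=\exp$, called half-exponential functions, were studied in [9].

### 1.2 Outline

Section 2 states the bounds and discusses their meaning for the choice of $\mathcal O$. Section 3 gives a two-point example and uses it to compare two observation operators. Section 4 concludes. Appendix A contains two technical lemmas, and Appendix B contains the remaining proofs.

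### 1.3 Notation

We write $|a|_L^2:=a^\top La$ for a positive definite matrix $L$. The standard normal density in any dimension is $\varphi$. The symbol $Z$ denotes a scalar standard normal variable, and $\Psi(v):=\mathbb P(Z>v)$. The quantile function of a random variable $V$ is $\mathsf q_V$. We write $X$ both for the function defined above and for the random variable $X(\theta)$. The Kullback–Leibler (KL) divergence is $d_{\rm KL}(\nu\Vert\nu'):=\int\log\frac{\mathrm d\nu}{\mathrm d\nu'}\mathrm d\nu$ if $\nu\ll\nu'$, and $+\infty$ otherwise.

## 2 Evidence-free bounds on KL divergence in terms of observed model error

A *problem* consists of a probability space $(\Theta,\mu_\theta)$, measurable models $\mathcal M^\dagger,\mathcal M$ from $\Theta$ to a Banach space $\mathcal U$, a continuous linear map $\mathcal O:\mathcal U\to\mathbb R^n$, and a positive definite $\Sigma_\varepsilon$, such that $\eta<\infty$. In (1.1), $\theta\sim\mu_\theta$ and $\varepsilon$ are independent. A problem is *scalar* if $\mathcal U=\mathbb R$, $\mathcal O$ is the identity and $\Sigma_\varepsilon=1$.

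By whitening the data, we may assume in all proofs that $\Sigma_\varepsilon$ is the identity. Put $F:=\mathcal O\mathcal M^\dagger$ and $G:=\mathcal O\mathcal M$, and define the joint laws
$$P(\mathrm d\theta',\mathrm dy):=\varphi(y-F(\theta'))\,\mathrm dy\,\mu_\theta(\mathrm d\theta'),\qquad Q(\mathrm d\theta',\mathrm dy):=\varphi(y-G(\theta'))\,\mathrm dy\,\mu_\theta(\mathrm d\theta').$$
Let $p$ and $q$ be the densities of their $y$-marginals, so that $Y$ has density $p$. With $\zeta:=\langle F-G,y-G\rangle$,
$$\Lambda:=\frac{\mathrm dP}{\mathrm dQ}=e^{\zeta-X},\qquad r(y):=\frac{p(y)}{q(y)}=\int\Lambda(\theta',y)\,\mu_\theta^{y,\mathrm A}(\mathrm d\theta').\tag{2.1}$$
Given the parameter, $\zeta$ has law $\mathcal N(0,2X)$ under $Q$ and $\mathcal N(2X,2X)$ under $P$. Therefore $d_{\rm KL}(P\Vert Q)=d_{\rm KL}(Q\Vert P)=\eta$. With $k:=d_{\rm KL}(p\Vert q)$, the chain rule gives
$$k+\mathbb E\,D^\dagger(Y)=\eta,\qquad d_{\rm KL}(q\Vert p)+\int D^{\mathrm A}(y)q(y)\,\mathrm dy=\eta.\tag{2.2}$$

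We change measure by means of the entropy inequality; see [2, Section 4.9].

**Theorem 2.1.** *Let $\nu,\nu'$ be probability measures with $d_{\rm KL}(\nu\Vert\nu')<\infty$. If $f$ is measurable and its negative part is $\nu$-integrable, then*
$$\int f\,\mathrm d\nu\le d_{\rm KL}(\nu\Vert\nu')+\log\int e^f\,\mathrm d\nu'.\tag{2.3}$$

### 2.1 Bound on expected KL divergence for approximate posterior

For a nonnegative integrable random variable $X$, let $\Lambda_X:=\exp(\sqrt{2X}Z-X)$, with $Z$ independent of $X$. Define
$$W(X):=\int_0^1\mathsf q_X(u)\,\mathsf q_{\Lambda_X}(u)\,\mathrm du=\sup\mathbb E[X'\Lambda'].\tag{2.4}$$
The supremum is over all couplings $(X',\Lambda')$ of the laws of $X$ and $\Lambda_X$, and the second equality is the rearrangement inequality [6, Theorem 378]. Since $\mathbb E\Lambda_X=1$,
$$\mathbb EX\le W(X)\le\Vert X\Vert_{L^\infty}.$$

The next lemma relates $D^{\mathrm A}$ to the observed model error averaged over the approximate posterior,
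$$\bar x:=\mathbb E\int X\,\mathrm d\mu_\theta^{Y,\mathrm A}.$$

**Lemma 2.2.** *Every problem satisfies $\bar x\le W(X)$. If $\bar x<\infty$, then*
$$(\sqrt{\bar x}-\sqrt k)^2\le\mathbb E\,D^{\mathrm A}(Y)\le(\sqrt{\bar x}+\sqrt k)^2.\tag{2.5}$$

The proof is in Appendix B.1. For a nonnegative integrable random variable $X_0$, let $\Delta(X_0)$ be the supremum of $\mathbb E\,D^{\mathrm A}(Y)$ over all scalar problems in which $X$ has the law of $X_0$.

**Theorem 2.3.**

*(i) Every problem satisfies*
$$\mathbb E\big[d_{\rm KL}(\mu_\theta^{Y,\dagger}\Vert\mu_\theta^{Y,\mathrm A})+d_{\rm KL}(\mu_\theta^{Y,\mathrm A}\Vert\mu_\theta^{Y,\dagger})\big]\le\big(\sqrt\eta+\sqrt{W(X)}\big)^2\le4W(X).$$

*(ii) For every nonnegative integrable $X_0$ and every $\gamma\in(0,1)$,*
$$\frac{(1-\gamma)^2}{800}\,W(\gamma^2X_0)\le\Delta(X_0)\le4W(X_0).$$

*(iii) The constant $4$ in (i) and (ii) cannot be lowered, even for constant $X_0$.*

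*Proof of (i).* Assume $W(X)<\infty$. By (2.2), $\mathbb E\,D^\dagger(Y)=\eta-k$ and $k\le\eta$. Adding the upper bound in (2.5) gives
$$\mathbb E\,D(Y)\le\eta+\bar x+2\sqrt{k\bar x}\le(\sqrt\eta+\sqrt{\bar x})^2.\tag{2.6}$$
Both $\bar x$ and $\eta$ are at most $W(X)$. ∎

Parts (ii) and (iii) are proved in Appendix B.2. Replacing $X$ by $\gamma^2X$ amounts to multiplying the standard deviation of the noise by $1/\gamma$. Up to this change and a constant factor, no bound that uses only the law of $X$ can improve on (i). The law of $D^{\mathrm A}(Y)$ depends only on the joint law of $(F(\theta),G(\theta))$, so the lower bounds persist if one fixes any non-atomic prior, such as a nondegenerate Gaussian.

**Proposition 2.4.**

*(i) If $X$ is bounded, then $\mathbb E\,D(Y)\le4\Vert X\Vert_{L^\infty}$.*

*(ii) If $\Sigma_\varepsilon^{-1/2}\mathcal O\delta^\dagger(\theta)$ is Gaussian, with any mean and with covariance $\Gamma$, then $\mathbb E\,D(Y)\le(2+\Vert\Gamma\Vert_{\rm op}^{1/2})^2\eta$.*

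*(iii) If $X_0$ has a nondegenerate log-normal law, then $\Delta(X_0)=\infty$.*

See Appendix B.1 for the proof. Part (ii) covers continuous affine model errors under Gaussian priors, with arbitrary nonlinear $\mathcal M$. In the advection-diffusion example of [5, Section 3], $\delta^\dagger$ does not depend on the parameter. There, (i) gives $\mathbb E\,D(Y)\le2|\mathcal O\delta^\dagger|^2_{\Sigma_\varepsilon^{-1}}$ for every observation operator.

Theorem 2.3 yields a criterion for choosing $\mathcal O$: make $W(X)$ small. Since the prefactor does not depend on $\mathcal O$, the resulting guarantees for different operators can be compared directly.

### 2.2 Moment conditions on observed model error

We next determine which moments of $X$ can replace $W(X)$. Call $S$ a *gauge* if $S(x)=xs(x)$ for a nondecreasing function $s:[0,\infty)\to[1,\infty)$, and if there is $A\ge1$ such that
$$S((v+1)^2)\le A\,S(v^2),\qquad v\ge1.\tag{2.7}$$

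**Theorem 2.5.** *For a gauge $S$, the following statements are equivalent.*

*(a) There is $C<\infty$ such that $\mathbb E\,D(Y)\le C\,\mathbb E\,S(X)$ for every problem.*

*(b) There is $C<\infty$ such that $\mathbb E\,D^{\mathrm A}(Y)\le C\,\mathbb E\,S(X)$ for every scalar problem with a two-point prior.*

*(c) There is $B\ge1$ such that $S(BS(x))\ge e^x$ for all $x\ge1$.*

The proof is in Appendix B.3. Condition (c) says that, up to a constant factor, $S\circ S$ dominates the exponential function. The gauges $x(1+x)^\beta$ and $x\exp(\log^\beta(1+x))$ violate it for every $\beta>0$. The gauges $x\exp(x^\beta)$ satisfy it for every $\beta\in(0,\frac12]$. Thus an arbitrarily weak stretched exponential moment suffices, whereas making finitely many polynomial moments small gives no bound of the form (a).

### 2.3 Tail bounds on KL divergence for approximate posterior

Although $\eta$ does not control the mean of $D(Y)$, it controls its quantiles. Let $T(\eta,t)$ be the supremum of $\mathbb P(D^{\mathrm A}(Y)>t)$ over all problems with $\mathbb EX\le\eta$.

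**Theorem 2.6.**

*(i) Every problem satisfies $\mathbb E\log(1+\lambda D(Y))\le(1+\lambda)\eta$ for all $\lambda\in(0,1]$. In particular,*
$$\mathbb P(D(Y)>t)\le\frac{2\eta}{\log(1+t)},\qquad t>0.\tag{2.8}$$

*(ii) For all $\eta,t>0$,*
$$T(\eta,t)\ge\frac1{16}\min\Big\{1,\frac{\eta}{\log(1+t)}\Big\}.$$
*Moreover, $T(\eta,t)\log t\to\eta$ as $t\to\infty$.*

*Proof of (i).* By (2.3) and the second identity in (2.2),
$$\mathbb E\log(1+\lambda D^{\mathrm A}(Y))\le k+\log\Big(1+\lambda\int D^{\mathrm A}q\,\mathrm dy\Big)\le k+\lambda\eta.$$
Now use $\log(1+\lambda D)\le D^\dagger+\log(1+\lambda D^{\mathrm A})$ and $\mathbb E\,D^\dagger(Y)=\eta-k$. Markov's inequality with $\lambda=1$ gives (2.8). ∎

Part (ii) is proved in Appendix B.4. If $2\eta\le\alpha<1$, then (2.8) shows that
$$D(Y)\le e^{2\eta/\alpha}-1\le4\eta/\alpha\qquad\text{with probability at least }1-\alpha.$$
Compared with (1.2), the observed model error is squared and the constant depends only on the confidence level.

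These bounds also apply to a fixed true parameter $\theta^\dagger$, as in [5]. Let $\mathbb P_{\theta^\dagger}$ be the corresponding law of the data. By Markov's inequality, each of the bounds in Theorem 2.3(i) and (2.8) holds under $\mathbb P_{\theta^\dagger}$, with its right-hand side divided by $\beta$, for all $\theta^\dagger$ outside a set of prior probability at most $\beta$.

For an individual $\theta^\dagger$, suppose that the set $\{\theta':|F(\theta')-F(\theta^\dagger)|\le v\}$ has prior mass $m_v>0$. For $\theta'$ in this set and any event $E$, the Cauchy–Schwarz inequality gives $\mathbb P_{\theta^\dagger}(E)^2\le e^{v^2}\mathbb P_{\theta'}(E)$. Averaging over $\theta'$ yields
$$\mathbb P_{\theta^\dagger}(D>t)^2\le\frac{2e^{v^2}\eta}{m_v\log(1+t)}.$$

In sequential experimental design, one observes $Y_j=\mathcal O_j\mathcal M^\dagger(\theta)+\varepsilon_j$ for $j\in\mathbb N$. The $\varepsilon_j$ are independent copies of $\varepsilon$, independent of $\theta$, and $\mathcal O_j$ is a measurable function of $Y_1,\dots,Y_{j-1}$. Let $D_j^\dagger$ and $D_j^{\mathrm A}$ be the two divergences after $j$ observations.

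**Proposition 2.7.** *Suppose that $\frac12\sum_j|\mathcal O_j\delta^\dagger(\theta')|^2_{\Sigma_\varepsilon^{-1}}\le\bar X(\theta')$ for all $\theta'$ and all data sequences, and that $\bar\eta:=\int\bar X\,\mathrm d\mu_\theta<\infty$. Then*
$$\mathbb P\Big(\sup_j\max\{D_j^\dagger,D_j^{\mathrm A}\}>t\Big)\le\frac{3\bar\eta}{\log(1+t)},\qquad t>0.$$

See Appendix B.4 for the proof. Within a budget for the observed model error, one may thus use any design rule and any stopping rule without losing the guarantee.

### 2.4 Bounds on KL divergence for joint, marginal and enhanced noise posteriors

Three further posteriors are studied in [5]. Let $\mu_\delta$ be a prior for the model error, such that $(\theta',\delta')\mapsto\delta'(\theta')$ is measurable. The *joint posterior* has prior $\mu_\theta\otimes\mu_\delta$ and misfit $\frac12|y-\mathcal O\mathcal M(\theta')-\mathcal O\delta'(\theta')|^2_{\Sigma_\varepsilon^{-1}}$. The *marginal posterior* is its $\theta$-marginal. The *enhanced noise posterior* [8] uses the model $\mathcal M$ and the noise $\varepsilon+\mathcal O\mathfrak u$, for an independent Gaussian state error $\mathfrak u$.

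**Proposition 2.8.** *Theorems 2.3(i) and 2.6(i) hold for the sum of the two KL divergences between each of the following pairs, provided that the stated $X$ has finite mean $\eta$:*

*(i) the joint posterior and $\mu_\theta^{Y,\dagger}\otimes\mu_\delta$, with $X=\frac12|\mathcal O(\delta^\dagger-\delta)(\theta)|^2_{\Sigma_\varepsilon^{-1}}$ and $(\theta,\delta)\sim\mu_\theta\otimes\mu_\delta$;*

*(ii) the marginal posterior and $\mu_\theta^{Y,\dagger}$, with the same $X$;*

*(iii) the enhanced noise posterior and $\mu_\theta^{Y,\dagger}$, with $X=\frac12|\mathcal O(\delta^\dagger(\theta)-\mathfrak u)|^2_{\Sigma_\varepsilon^{-1}}$.*

*Proof.* Consider the problem with parameter $(\theta,\delta)$, best model $\mathcal M^\dagger(\theta)$ and approximate model $\mathcal M(\theta)+\delta(\theta)$. Its data have the law of $Y$, and its posteriors are those in (i). Marginalisation does not increase either divergence, which gives (ii). If $\delta$ is the constant function with value $\mathfrak u$, then the marginal posterior is the enhanced noise posterior, which gives (iii). ∎

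## 3 Example

The following example shows why $D^{\mathrm A}$ can be much larger than $D^\dagger$. A moderate error at a likely parameter moves the approximate posterior to an unlikely parameter, at which the error is very large.

### 3.1 Inverse problem with two admissible parameters

Let $x,z>0$ and $b\ge0$ satisfy $\omega:=\exp(-x+b\sqrt{2x})\le1$. Consider the scalar problem with $\Theta=\{0,1\}$, prior odds $\mu_\theta(\{1\})/\mu_\theta(\{0\})=\omega$, and
$$F(0)=0,\quad G(0)=-\sqrt{2x},\qquad F(1)=-\sqrt{2z},\quad G(1)=0.$$

**Lemma 3.1.** *For every function $S\ge0$, we have $\mathbb E\,S(X)\le S(x)+\omega S(z)$. With probability at least $\Psi(-b)/(1+\omega)$,*
$$D^{\mathrm A}(Y)\ge\tfrac12(z-b\sqrt{2z})-\log2.$$
*In particular, if $b=0$ and $z\ge3$, then $\mathbb E\,D^{\mathrm A}(Y)\ge z/16$.*

*Proof.* The first claim follows from $X(0)=x$ and $X(1)=z$. The odds of $1$ against $0$ are $\omega\exp(x+\sqrt{2x}\,y)$ under $\mu_\theta^{y,\mathrm A}$, and $\omega\exp(-z-\sqrt{2z}\,y)$ under $\mu_\theta^{y,\dagger}$. For $y\ge-b$ this gives
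$$\mu_\theta^{y,\mathrm A}(\{1\})\ge\tfrac12,\qquad\mu_\theta^{y,\dagger}(\{1\})\le\exp(-z+b\sqrt{2z}).$$
The second claim follows from Lemma A.1 on the event $\{\theta=0,\ \varepsilon\ge-b\}$. For $b=0$ this event has probability at least $\frac14$, and $z/2-\log2\ge z/4$ for $z\ge3$. ∎

### 3.2 Comparison of two observation operators

Take $b=0$, $x\ge2$ and $z=e^x$ above. Let $\mathcal U=\mathbb R^2$, $\Sigma_\varepsilon=1$, and
$$\mathcal M^\dagger(\theta')=(F(\theta'),\theta'),\qquad\mathcal M(\theta')=(G(\theta'),\theta'-\sqrt2\,x).$$
Let $\mathcal O_1$ and $\mathcal O_2$ be the two coordinate projections.

For $\mathcal O_1$, Lemma 3.1 gives $\eta\le x+1$ and $\mathbb E\,D^{\mathrm A}(Y)\ge e^x/16$. For $\mathcal O_2$, we have $X\equiv x^2$, so $\eta=W(X)=x^2$ and $\mathbb E\,D(Y)\le4x^2$.

Minimising $\eta$ therefore selects $\mathcal O_1$. For $x=20$, the expected divergence exceeds $3\times10^7$ for $\mathcal O_1$ and is at most $1600$ for $\mathcal O_2$. Minimising $W(X)$ selects $\mathcal O_2$ in this case, because $W(X)\ge e^x/64$ for $\mathcal O_1$ by Theorem 2.3(i).

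## 4 Conclusion

For data generated by the prior and the best model, both KL divergences between the best and approximate posteriors are controlled by the law of the size of the observed model error. The mean square error determines their worst-case tails, which decay only logarithmically. Their worst-case expectation is described by $W$, and a bound by a single moment requires half-exponential growth. When choosing an observation operator, one should therefore consider rare large values of the observed model error as well as its average size.

We have not determined whether the rescaling by $\gamma$ in Theorem 2.3(ii) can be removed if problems of every data dimension are allowed. Theorems 2.5 and 2.6 involve no such rescaling.

## A Technical lemmas

**Lemma A.1.** *For probability measures $\nu,\nu'$ and an event $E$ with $\nu'(E)>0$,*
$$d_{\rm KL}(\nu\Vert\nu')\ge\nu(E)\log\frac1{\nu'(E)}-\log2.$$

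*Proof.* Apply the data processing inequality to the indicator of $E$. The binary entropy is at most $\log2$, and $\nu(E^c)\log(1/\nu'(E^c))\ge0$. ∎

For $a\ge0$ and $\rho\in\mathbb R$, define
$$\sigma(v):=\frac{e^v}{1+e^v},\qquad g_\rho:=\sqrt{2\log\frac1{\Psi(\rho)}},\qquad\tau(a,\rho):=\int\sigma\big(g_\rho(a+v-g_\rho)\big)\varphi(v)\,\mathrm dv.$$

**Lemma A.2.** *Let $V\ge0$ be a random variable, possibly dependent on $Z$. For $a\ge0$ and $\gamma\in(0,1)$,*
$$\mathbb E\big[Ve^{\gamma aZ-\gamma^2a^2/2}\big]\le\frac{100}{(1-\gamma)^2}\,\sup_{\rho\in\mathbb R}\,\tau(a,\rho)\,\mathbb E[V\mid Z>\rho].$$

*Proof.* Denote the supremum by $M$. We first bound $\tau$ from below, using $\sigma(v)\ge\frac12\min\{1,e^v\}$.

If $\rho\le a$, then $\Psi(\rho)\ge\varphi(a+1)\ge e^{-(a+2)^2/2}$, so $g_\rho\le a+2$. Integrating over $v\ge2$ gives
$$\tau(a,\rho)\ge\tfrac12\Psi(2).\tag{A.1}$$
If $\rho>a$, then $\Psi(\rho)\le e^{-\rho^2/2}$, so $g_\rho\ge\rho$. Integrating over $v<g_\rho-a$ gives
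$$\tau(a,\rho)\ge\tfrac12e^{ag_\rho-g_\rho^2/2}\Psi(a)\ge\tfrac12e^{a\rho}\Psi(\rho)\Psi(a).\tag{A.2}$$

For $a=0$, the claim follows from (A.1) by letting $\rho\to-\infty$, since $2/\Psi(2)<88$. For $a>0$, put $h(\rho):=e^{\gamma a\rho-\gamma^2a^2/2}$. Since $h(Z)=\int_{-\infty}^Zh'$, Tonelli's theorem gives $\int\Psi h'=\mathbb Eh(Z)=1$ and
$$\mathbb E[Vh(Z)]=\int\mathbb E[V\mid Z>\rho]\,\Psi(\rho)h'(\rho)\,\mathrm d\rho\le M\int\frac{\Psi(\rho)h'(\rho)}{\tau(a,\rho)}\,\mathrm d\rho.$$
By (A.1), the range $\rho\le a$ contributes at most $88$ to the last integral. By (A.2) and the Mills ratio bound $\Psi(a)\ge\varphi(a)/(1+a)$, the range $\rho>a$ contributes at most
$$\frac{2\gamma\,e^{-(1-\gamma)a^2-\gamma^2a^2/2}}{(1-\gamma)\Psi(a)}\le\frac{2\sqrt{2\pi}\,(1+a)}{1-\gamma}\,e^{-(1-\gamma)^2a^2/2}\le\frac{4\sqrt{2\pi}}{(1-\gamma)^2}.$$
Finally, $88+4\sqrt{2\pi}<100$. ∎

## B Deferred proofs

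### B.1 Proofs for bounds on expected divergence

*Proof of Lemma 2.2.* Draw $y$ from $q$, and then draw $\theta_1,\theta_2$ independently from $\mu_\theta^{y,\mathrm A}$. Both $(\theta_1,y)$ and $(\theta_2,y)$ have law $Q$. Hence $X(\theta_1)$ has the law of $X$, and $\Lambda(\theta_2,y)$ has the law of $\Lambda_X$. By (2.4), conditional independence and (2.1),
$$W(X)\ge\mathbb E[X(\theta_1)\Lambda(\theta_2,y)]=\int\Big(\int X\,\mathrm d\mu_\theta^{y,\mathrm A}\Big)r(y)q(y)\,\mathrm dy=\bar x.$$

Now assume $\bar x<\infty$, and define
$$R(\mathrm d\theta',\mathrm dy):=\mu_\theta^{y,\mathrm A}(\mathrm d\theta')\,p(y)\,\mathrm dy.$$
Then $\mathrm dR/\mathrm dQ=r$. Consequently $d_{\rm KL}(R\Vert Q)=\int\log r\,\mathrm dR=k<\infty$, and $\int X\,\mathrm dR=\bar x$.

The conditional law of $\zeta$ under $Q$ gives $\int e^{v\zeta-v^2X}\mathrm dQ=1$ for every $v\in\mathbb R$. In particular $\int e^{|\zeta|-X}\mathrm dQ\le2$, so (2.3) with $f=|\zeta|-X$ shows that $\zeta$ is $R$-integrable. Applying (2.3) with $f=v\zeta-v^2X$ gives $v\int\zeta\,\mathrm dR\le k+v^2\bar x$ for all $v$. Optimising over $v$,
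$$\Big|\int\zeta\,\mathrm dR\Big|\le2\sqrt{k\bar x}.$$
By (2.1), $\log(\mathrm d\mu_\theta^{y,\mathrm A}/\mathrm d\mu_\theta^{y,\dagger})=\log r+X-\zeta$. Integrating with respect to $R$ yields $\mathbb E\,D^{\mathrm A}(Y)=k+\bar x-\int\zeta\,\mathrm dR$, and (2.5) follows. ∎

*Proof of Proposition 2.4.* Part (i) follows from $W(X)\le\Vert X\Vert_{L^\infty}$.

For (ii), let $d_2$ be the 2-Wasserstein distance. After an affine change of variables, Talagrand's inequality [15] states that $d_2(\nu,\nu')^2\le2\Vert\Gamma\Vert_{\rm op}\,d_{\rm KL}(\nu\Vert\nu')$ whenever $\nu'$ is Gaussian with covariance $\Gamma$ and $\nu\ll\nu'$. Let $\nu$ and $\nu'$ be the laws of $F-G$ under $R$ and $Q$. By data processing, $d_{\rm KL}(\nu\Vert\nu')\le k\le\eta$. The triangle inequality in $L^2$ now gives
$$\sqrt{2\bar x}\le\sqrt{2\eta}+d_2(\nu,\nu')\le\sqrt{2\eta}\,\big(1+\Vert\Gamma\Vert_{\rm op}^{1/2}\big).$$
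Substituting in (2.6) proves (ii).

For (iii), let $X$ be log-normal. Given $x>0$, define $z$ by $\mathbb P(X\ge z)=e^{-x}$. The event $E=\{\Lambda_X\ge e^x\}$ has probability at most $e^{-x}$, so there is a coupling in (2.4) with $X'\ge z$ on $E$. Weighting by $\Lambda_X$ shifts $Z$ by $\sqrt{2X}$. Hence
$$W(X)\ge z\,\mathbb E[\Lambda_X1_E]=z\,\mathbb P(X+\sqrt{2X}Z\ge x)\ge\tfrac12z\,\mathbb P(X\ge x).$$
As $x\to\infty$, $\log z$ is asymptotic to a positive multiple of $\sqrt x$, while $-\log\mathbb P(X\ge x)=O(\log^2x)$. Thus $W(X)=\infty$. Apply this to $X=X_0/4$, and use Theorem 2.3(ii) with $\gamma=\frac12$. ∎

### B.2 Proofs for optimality of the bound

*Proof of Theorem 2.3(ii).* The upper bound follows from (i). Write $\Delta:=\Delta(X_0)$ and $K:=\sqrt{2X_0}$.

*Step 1: reduction to $\bar x$.* Let $\theta=(J,K)$, with $J$ an independent uniform sign, and set $F=JK/2$ and $G=-F$. Then $X=X_0$ and $p=q$. By (2.2), $\mathbb E\,D^{\mathrm A}(Y)=\eta$, so $\Delta\ge\eta$. By (2.5) and $k\le\eta$, every scalar problem with $\bar x<\infty$ in which $X$ has the law of $X_0$ therefore satisfies
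$$\bar x\le(\sqrt\Delta+\sqrt\eta)^2\le4\Delta.\tag{B.1}$$

*Step 2: construction.* Let $Z$ be independent of $K$. Enlarging the probability space if necessary, choose $V$ with the law of $X_0$ and comonotone with $e^{\gamma KZ-\gamma^2K^2/2}$. By (2.4),
$$W(\gamma^2X_0)=\gamma^2\,\mathbb E\big[Ve^{\gamma KZ-\gamma^2K^2/2}\big].\tag{B.2}$$
For $m\in\mathbb N$, put $K_m:=\min\{m,2^{-m}\lfloor2^mK\rfloor\}$. Below, $a$ ranges over the finitely many values with $w_a:=\mathbb P(K_m=a)>0$. Fix arbitrary real numbers $\rho_a$ and $L>0$.

Let $I$ be uniform on $\{0,1\}$ and independent of $(K,Z,V)$. Take $\theta=(I,K,Z,V)$, and define a scalar problem as follows.

| Group | Prior mass | $G$ | $F-G$ |
|---|---|---|---|
| $I=0,\ K_m=a$ | $w_a/2$ | $La$ | $K$ |
| $I=1,\ K_m=a,\ Z>\rho_a$ | $w_a\Psi(\rho_a)/2$ | $La+g_{\rho_a}$ | $\sqrt{2V}$ |
| all other points with $I=1$ | the remainder | $-L$ | $\sqrt{2V}$ |

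We have $X=X_0$ if $I=0$ and $X=V$ if $I=1$, so $X$ has the law of $X_0$. Since $G$ is constant on each group, $\mu_\theta^{y,\mathrm A}$ is a mixture of the finitely many priors conditioned on a group. In particular $\bar x<\infty$.

*Step 3: lower bound on $\bar x$.* Fix $a$ and $u\in\mathbb R$, and let $y=La+u$. As $L\to\infty$, the mixture weights of all groups other than the two indexed by $a$ tend to zero. Write $g=g_{\rho_a}$. The ratio of the weight of the second of these groups to that of the first is
$$\Psi(\rho_a)\frac{\varphi(u-g)}{\varphi(u)}=e^{g(u-g)}.$$
It follows that
$$\liminf_{L\to\infty}\int X\,\mathrm d\mu_\theta^{La+u,\mathrm A}\ge\sigma(g(u-g))\,\mathbb E[V\mid K_m=a,\ Z>\rho_a].$$
On the event $\{I=0,\ K_m=a\}$ we have $Y=La+K+\varepsilon$ with $K\ge a$. Since $\sigma$ is increasing, (B.1) and Fatou's lemma give
$$4\Delta\ge\frac12\sum_aw_a\,\tau(a,\rho_a)\,\mathbb E[V\mid K_m=a,\ Z>\rho_a].$$

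Take the supremum over each $\rho_a$. Conditionally on $K_m=a$, the variable $Z$ is standard normal, so Lemma A.2 yields
$$4\Delta\ge\frac{(1-\gamma)^2}{200}\,\mathbb E\big[Ve^{\gamma K_mZ-\gamma^2K_m^2/2}\big].$$
Let $m\to\infty$. Fatou's lemma and (B.2) complete the proof. ∎

*Proof of Theorem 2.3(iii).* Fix $N\ge2$ and $b\in(1,2)$. Let $\theta$ be uniform on $\{1,\dots,N\}$. For a constant $K>0$, set $F(j)=jbK$ and $G=F+K$. Then $W(X)=X=K^2/2$.

Condition on $\theta=j\ge2$ and on $\varepsilon$. We have $Y-G(i)=((j-i)b-1)K+\varepsilon$. The modulus of the coefficient of $K$ equals $b-1<1$ for $i=j-1$, and is at least $1$ for all other $i$. Hence $\mu_\theta^{Y,\mathrm A}(\{j-1\})\to1$ as $K\to\infty$. On the other hand,
$$\mu_\theta^{Y,\dagger}(\{j-1\})\le\frac{\varphi(bK+\varepsilon)}{\varphi(\varepsilon)}=e^{-b^2K^2/2-bK\varepsilon}.$$
By Lemma A.1 and Fatou's lemma,
$$\liminf_{K\to\infty}\frac{\mathbb E\,D^{\mathrm A}(Y)}{W(X)}\ge b^2\Big(1-\frac1N\Big).$$
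Let $b\uparrow2$ and $N\to\infty$. ∎

### B.3 Proof for moment conditions

*Proof of Theorem 2.5.* Statement (a) implies (b) because $D^{\mathrm A}\le D$.

Assume (b), with $C\ge1$. For $x\ge1$, apply Lemma 3.1 with $b=0$ and $z=32CS(x)$. This gives
$$2CS(x)=\frac z{16}\le C\big(S(x)+e^{-x}S(z)\big).$$
Hence $S(z)\ge S(x)e^x\ge e^x$, which is (c) with $B=32C$.

Assume (c). By Theorem 2.3(i), it suffices to bound $W(X)$ by a constant multiple of $\mathbb E\,S(X)$. Iterating (2.7) and using that $S$ is nondecreasing gives
$$S((v+u)^2)\le A^{u+1}S(v^2),\qquad v\ge1,\ u\ge0.\tag{B.3}$$
In particular, $S(x)\le e^{2h\sqrt x}$ for $x\ge1$, where $h:=\frac12\log(AS(1))$.

For $x\ge1$, put $x':=(\sqrt x+h)^2$. Then $e^{x'}\ge e^xS(x)$ and $S(x')\le A^{h+1}S(x)$. With $B':=BA^{h+1}$, condition (c) at $x'$ yields
$$S(B'S(x))\ge e^xS(x),\qquad\text{that is,}\qquad s(B'S(x))\ge e^x/B'.$$
If $z\ge B'S(x)$, then monotonicity of $s$ gives $ze^x\le B'S(z)$. If $0\le z<B'S(x)$, then $ze^x\le B'e^xS(x)$. For $x<1$ we have $ze^x\le eS(z)$. Thus, for all $z\ge0$ and $x\in\mathbb R$,
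$$ze^x\le(B'+e)S(z)+B'e^x\tilde S(x),$$
where $\tilde S(x):=S(x)$ for $x\ge1$ and $\tilde S(x):=0$ otherwise.

Apply this inequality with $z=X'$ and $x=\log\Lambda'$ in (2.4). Since weighting by $\Lambda_X$ shifts $Z$ by $\sqrt{2X}$,
$$W(X)\le(B'+e)\,\mathbb E\,S(X)+B'\,\mathbb E\,\tilde S(H),\qquad H:=X+\sqrt{2X}Z.$$
Note that $H\le(\sqrt X+|Z|)^2$. On $\{X\ge1\}$, (B.3) gives $\tilde S(H)\le A^{|Z|+1}S(X)$. On $\{X<1\}$, (B.3) and $1_{\{H\ge1\}}\le H^2\le X(1+2|Z|)^2$ give
$$\tilde S(H)\le A^{|Z|+1}S(1)(1+2|Z|)^2S(X).$$
In both cases the factor multiplying $S(X)$ is integrable and independent of $X$. This proves (a). ∎

### B.4 Proofs for tail bounds

*Proof of Theorem 2.6(ii).* Suppose that a scalar two-point problem satisfies $\mathbb EX\le\eta_0$ and $\mathbb P(D^{\mathrm A}(Y)>t)\ge\pi_0$. Multiply its prior by $w:=\min\{1,\eta/\eta_0\}$, and add a third point of mass $1-w$ at which $F=G=L$. The new problem has $\mathbb EX\le\eta$.

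For fixed $y$ and $L\to\infty$, both posterior masses of the third point vanish, and their ratio has a positive finite limit if $w<1$. Hence $D^{\mathrm A}(y)$ converges to its value for the two-point problem. By Fatou's lemma,
$$T(\eta,t)\ge\pi_0\min\{1,\eta/\eta_0\}.\tag{B.4}$$
For the first claim, it suffices to achieve $\pi_0=\frac14$ and $\eta_0=4\log(1+t)$.

If $t\ge1$, use Lemma 3.1 with $b=0$, $z=2t+2$ and $x=\log z$. Then $D^{\mathrm A}(Y)>t$ with probability at least $\frac14$, and $\mathbb EX\le\log(2t+2)+1\le4\log(1+t)$.

If $t<1$, let $\theta$ be a uniform sign, $F=\theta\sqrt t$ and $G=-F$. Then $X=2t\le4\log(1+t)$. For $|y|\ge1$,
$$D^{\mathrm A}(y)=2\sqrt t\,y\tanh(\sqrt t\,y)\ge2t\tanh1>t,$$
and $\mathbb P(|Y|\ge1)\ge\mathbb P(|Z|\ge1)>\frac14$. This proves the first claim.

For the limit, part (i) gives $T(\eta,t)\le(1+\lambda)\eta/\log(1+\lambda t)$. Letting $t\to\infty$ and then $\lambda\downarrow0$ shows that $\limsup_{t\to\infty}T(\eta,t)\log t\le\eta$.

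Conversely, fix $b>0$. Use Lemma 3.1 with $z=4t$ and with $x$ defined by $x-b\sqrt{2x}=\log t$, so that $\omega=1/t$. For large $t$, (B.4) applies with
$$\pi_0=\Psi(-b)\frac t{1+t},\qquad\eta_0=x+4=(1+o(1))\log t.$$
Hence $\liminf_{t\to\infty}T(\eta,t)\log t\ge\Psi(-b)\eta$. Let $b\to\infty$. ∎

*Proof of Proposition 2.7.* Fix $N\in\mathbb N$. Let $P$ and $Q$ now be the laws of $(\theta,Y_1,\dots,Y_N)$ under the best and approximate models, with the same design rule. By the chain rule, $d_{\rm KL}(P\Vert Q)$ and $d_{\rm KL}(Q\Vert P)$ are at most $\bar\eta$.

Let $\mathcal F_j$ be the $\sigma$-algebra generated by $Y_1,\dots,Y_j$, and let $\Lambda_j$ be the density of $P$ with respect to $Q$ on the $\sigma$-algebra generated by $\theta$ and $\mathcal F_j$. The function $\psi(v):=v-1-\log v$ is convex and nonnegative. By $\log v\le v-1$ and Jensen's inequality,
$$D_j^{\mathrm A}=\log\mathbb E_Q[\Lambda_j\mid\mathcal F_j]-\mathbb E_Q[\log\Lambda_j\mid\mathcal F_j]\le\mathbb E_Q[\psi(\Lambda_j)\mid\mathcal F_j]\le\mathbb E_Q[\psi(\Lambda_N)\mid\mathcal F_j].$$
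The right-hand side is a nonnegative $Q$-martingale with mean $d_{\rm KL}(Q\Vert P)$. By Doob's maximal inequality, $E:=\{\max_{j\le N}D_j^{\mathrm A}>t\}$ satisfies $Q(E)\le\bar\eta/t$. Exchanging $P$ and $Q$ gives
$$P\Big(\max_{j\le N}D_j^\dagger>t\Big)\le\frac{\bar\eta}t\le\frac{\bar\eta}{\log(1+t)}.$$
Finally, (2.3) with $f=1_E\log(1+t)$ gives
$$P(E)\log(1+t)\le\bar\eta+\log(1+tQ(E))\le2\bar\eta.$$
Add the two probabilities and let $N\to\infty$. ∎

## References

[1] A. Birolleau, G. Poëtte, and D. Lucor, *Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws*, Commun. Comput. Phys. **16** (2014), 1–34.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press, 2013.

[3] T. Cui and O. Zahm, *Data-free likelihood-informed dimension reduction of Bayesian inverse problems*, Inverse Problems **37** (2021), 045009.

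[4] N. Cvetković and H. C. Lie, *Upper and lower bounds for local Lipschitz stability of Bayesian posteriors*, arXiv:2505.23541, 2025.

[5] N. Cvetković, H. C. Lie, H. Bansal, and K. Veroy, *Choosing observation operators to mitigate model error in Bayesian inverse problems*, arXiv:2301.04863, 2023.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[7] T. Helin, A. M. Stuart, A. L. Teckentrup, and K. C. Zygalakis, *Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures*, arXiv:2302.04518, 2023.

[8] J. Kaipio and E. Somersalo, *Statistical and computational inverse problems*, Springer, 2005.

[9] H. Kneser, *Reelle analytische Lösungen der Gleichung $\varphi(\varphi(x))=e^x$ und verwandter Funktionalgleichungen*, J. Reine Angew. Math. **187** (1950), 56–67.

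[10] S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ. **3** (2001), 83–95.

[11] Y. Marzouk and D. Xiu, *A stochastic collocation approach to Bayesian inference in inverse problems*, Commun. Comput. Phys. **6** (2009), 826–847.

[12] F. Schneider and T. Helin, *Optimal approximation error approach in Bayesian inverse problems*, arXiv:2610.38434, 2026.

[13] B. Sprungk, *On the local Lipschitz stability of Bayesian inverse problems*, Inverse Problems **36** (2020), 055015.

[14] A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer. **19** (2010), 451–559.

[15] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. **6** (1996), 587–600.

[16] L. Yan and Y.-X. Zhang, *Convergence analysis of surrogate-based methods for Bayesian inverse problems*, Inverse Problems **33** (2017), 125001.

[17] Z. Zhang, D. Luo, T. O'Leary-Roseberry, U. Villa, and O. Ghattas, *Structure-preserving dimension reduction and surrogates for partially linear Bayesian inverse problems*, arXiv:2610.30306, 2026.
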